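# Closedness Conditions and DC Duality in a Stable Class of Borel Spaces Strictly Containing the Fréchet Spaces

Claude

*Autonomous unpublished manuscript*

The closedness conditions behind Farkas lemmas and Toland-Fenchel-Lagrange duality are usually verified through the conditions of Attouch-Brezis and Robinson, which are valid in Fréchet spaces. We ask whether the Fréchet spaces are maximal among the classes of metrizable locally convex spaces that have this property and are stable under countable products, closed subspaces and Hausdorff quotients. They are not, even among spaces that are Borel subsets of their completions. We construct explicitly a larger stable class of such spaces in which the open mapping, closed graph, Robinson-Ursescu and Attouch-Brezis theorems hold. Every infinite-dimensional Banach space is the completion of an incomplete member. In the separable case, this member is a proper Borel subspace that meets every infinite-dimensional closed convex set. For normed spaces, "Borel" cannot be replaced by "$F_\sigma$".

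*Keywords:* Closedness conditions, Farkas lemmas, DC programs, Attouch-Brezis theorem, open mapping theorem, Borel subspaces

*2020 Mathematics Subject Classification:* 46A30, 46N10, 49N15, 90C26

## 1. Introduction

Closedness conditions are standard hypotheses for Farkas lemmas and strong duality (see [3], [5]). Consider the minimization of a DC function $f-g$ over $A=\{x\in C\mid h(x)\in -S\}$. Dinh, Vallet and Nghia [5] derived from one such condition, called (CC), a family of Farkas lemmas and Toland-Fenchel-Lagrange duality theorems for this problem in locally convex spaces.

The nature of the spaces matters once (CC) has to be verified. Two criteria appear in [5, Lemma 3.2(ii) and Subsection 3.2]. The first, of Attouch-Brezis type, requires $\operatorname{cone}(\operatorname{dom}f-A)$ to be a closed subspace. The second, of Robinson type, requires the same of $\operatorname{cone}(h(C)+S)$. They are quoted there without restriction on the spaces, but one is needed. Wachsmuth [13] gave a finite lower semicontinuous convex function with empty subdifferential on an incomplete normed space, and it violates the first criterion with $A$ a singleton.

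Both criteria are valid in Fréchet spaces (see [2], [9], [10], [12]). The further extensions in [14, Sections 2.7 and 2.8] keep a completeness assumption on the spaces or on the data. The Fréchet spaces are convenient also because they form a **stable class**, that is, a class closed under isomorphisms, countable products, closed subspaces and Hausdorff quotients. This suggests the following question.

*Is there a larger stable class of metrizable locally convex spaces in which the two criteria are valid? Can its members be Borel subsets of their completions?*

The second requirement is a serious one. By a classical theorem of Banach, an incomplete space of this kind is meagre in itself, so Baire's theorem is not available in it.

We answer both parts affirmatively. From an explicit subspace $L$ of $\ell_\infty$ we build a class $\mathfrak F_L$ with the following properties.

- It is stable, it contains the Fréchet spaces, and its members are metrizable and Borel in their completions. Every infinite-dimensional Banach space is the completion of an incomplete member (Theorem 4.2).
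- The Robinson-Ursescu, open mapping and closed graph theorems hold between any two members (Corollary 4.4).
- Both criteria hold in it, even when the space of variables and the space of constraints are both incomplete (Theorem 5.3).

Linear open mapping theorems are known between some incomplete spaces, such as metrizable (LF)-spaces (see [4], [11]). They rest on an ultrabornological hypothesis, which in general does not pass to closed subspaces, whereas the two criteria place the problem in an arbitrary closed subspace. Subspaces of infinite codimension that meet every infinite-dimensional closed subspace non-trivially can be obtained by Bernstein's transfinite induction; see [6] for a related problem on barrelled topologies. That method gives no control on measurability. Our main step is a Borel construction with a much stronger intersection property (Theorem 3.4). To our knowledge, this construction and the existence of such a stable class are new.

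Section 2 contains notation. The space $L$ is constructed in Section 3, and the class $\mathfrak F_L$ is studied in Section 4. Section 5 gives the applications to closedness conditions and DC programs. Section 6 shows that no incomplete normed $F_\sigma$ space can belong to such a class, and that there is no largest stable class for the open mapping theorem.

## 2. Preliminaries

All locally convex spaces are real and Hausdorff, and duals carry the weak* topology. We write $\operatorname{cone}D=\bigcup_{t\ge0}tD$. A non-empty convex set whose cone is a subspace contains $0$. A set is **finite-dimensional** if it lies in a finite-dimensional subspace, and **infinite-dimensional** otherwise. The maximum norm on $\mathbb R^r$ is denoted by $|\cdot|$.

The set of proper lower semicontinuous (l.s.c.) convex functions on $X$ is $\Gamma(X)$. As usual, $f^*$ is the conjugate of $f$, and $\delta_D$ is the indicator function of $D$.

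The data of our programs are those of [5]. Thus $X,Z$ are locally convex spaces, $f,g\in\Gamma(X)$, the set $C\subset X$ is closed and convex, and $S\subset Z$ is a closed convex cone with dual cone $S^+$. The mapping $h:X\to Z$ is $S$-convex, and $\lambda h:=\lambda\circ h$ is l.s.c. for each $\lambda\in S^+$. We assume that $A:=C\cap h^{-1}(-S)$ meets $\operatorname{dom}f$, and we agree that $+\infty-(+\infty)=+\infty$. Put
$$K:=\bigcup_{\lambda\in S^+}\operatorname{epi}(\lambda h)^*+\operatorname{epi}\delta_C^*.$$
Conditions **(FM)**, **(CC1)** and **(CC)** state, respectively, that the sets
$$K,\qquad \operatorname{epi}f^*+\operatorname{cl}K,\qquad \operatorname{epi}f^*+K$$
are weak*-closed. Clearly (FM) and (CC1) together give (CC). By [5, formulas (1) and (4)], we have $\operatorname{cl}K=\operatorname{epi}\delta_A^*$, and (CC) is equivalent to
$$\operatorname{epi}(f+\delta_A)^*=\operatorname{epi}f^*+K.\tag{1}$$

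We shall use the Robinson-Ursescu theorem for the relation $\{(y,w)\mid y\in D_1,\ y-w\in D_2\}$, in the following form.

**Lemma 2.1 ([9], [12]).** *Let $D_1,D_2$ be closed convex subsets of a Fréchet space $H$. If $\operatorname{cone}(D_1-D_2)=H$, then $D_1-D_2$ is a neighbourhood of $0$.*

## 3. A Borel subspace meeting all infinite-dimensional closed convex sets

### 3.1. Definition of the subspace

Fix pairwise distinct primes $p_{ij}$ ($i,j\ge1$), and put $M_n:=2^{n!}$. For $r\ge1$ and $n\ge2$, define $Q_{r,n}:\ell_\infty\to\mathbb R^r$ by
$$Q_{r,n}x:=M_n\Big(\sum_{j\ge1}x(j)\,p_{ij}^{-n}\Big)_{1\le i\le r}.$$
Since $\sum_{\kappa\ge2}\kappa^{-2}<1$, we have $|Q_{r,n}x|\le M_n\|x\|$. Consider the compact balanced set
$$\Sigma_{r,n}:=\big\{cu+e\ \big|\ c\in[-1,1],\ u\in\mathbb Z^r,\ |u|\le M_n^2,\ e\in\mathbb R^r,\ |e|\le M_n^{-n/2}\big\},$$
and let $\Sigma_{r,n}^{(k)}$ be the Minkowski sum of $k$ copies of it. Define
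$$L_k:=\bigcap_{r\ge1}\ \bigcup_{n_0\ge2}\ \bigcap_{n\ge n_0}Q_{r,n}^{-1}\big(\Sigma_{r,n}^{(k)}\big),\qquad L:=\bigcup_{k\ge1}L_k.\tag{2}$$
The sets $L_k$ are balanced and increasing, and $L_k+L_m\subset L_{k+m}$. Hence $L$ is a linear subspace of $\ell_\infty$. By (2) it is a Borel set, of type $F_{\sigma\delta\sigma}$.

Approximation at rapidly decreasing scales is a classical way of producing small Borel subgroups of $\mathbb R$ (see [7]). The Dirichlet series play the part that power series play in Klee's construction of overcomplete sequences [8].

### 3.2. Two lemmas of linear algebra

The first lemma is a form of a result of Amitsur [1]. We include its short proof.

**Lemma 3.1.** *Let $T_1,\dots,T_q:G\to W$ be linear maps between real vector spaces, no non-trivial linear combination of which has finite rank. For every $N$, there exist $y_1,\dots,y_N\in G$ such that the $qN$ vectors $T_sy_\nu$ are linearly independent.*

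**Proof.** The hypothesis is preserved when $W$ is factored by a finite-dimensional subspace. By induction, it therefore suffices to treat $N=1$.

For $y\in G$, define $\Psi_y:\mathbb R^q\to W$ by $\Psi_ya=\sum_sa_sT_sy$. Choose $y_0$ such that $\Psi_{y_0}$ has maximal rank $\rho$, and suppose that $\rho<q$. Take $a\ne0$ in $\ker\Psi_{y_0}$, and take $b_1,\dots,b_\rho$ whose images under $\Psi_{y_0}$ are independent. As $\sum_sa_sT_s$ has infinite rank, there is $y$ with $\Psi_ya$ outside the range of $\Psi_{y_0}$. For small $t\ne0$, the vectors $\Psi_{y_0+ty}b_j$ and $t^{-1}\Psi_{y_0+ty}a=\Psi_ya$ are then independent. This contradicts the maximality of $\rho$. □

**Lemma 3.2.** *Let $N=rq$, and let the vectors $x_{s,\nu}\in\ell_\infty$ ($s\le q$, $\nu\le N$) be linearly independent. There is $\gamma>1$ such that, for all large $n$, the linear map*
$$\mathbb R^N\ni t\longmapsto\Big(Q_{r,n}\sum_\nu t_\nu x_{s,\nu}\Big)_{s\le q}\in\mathbb R^N$$
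*has an inverse of norm at most $\gamma^n/M_n$.*

**Proof.** For an absolutely summable array $\xi=(\xi_{ij})_{i\le r,\,j\ge1}$, let $B(\xi)$ be the $N\times N$ matrix whose entry in row $(i,s)$ and column $\nu$ is $\sum_j\xi_{ij}x_{s,\nu}(j)$. Expanding by rows and collecting terms, we write $\det B(\xi)$ as an absolutely convergent series of distinct monomials of degree $N$ in the $\xi_{ij}$. Its coefficients are bounded, because the $x_{s,\nu}$ are bounded and each monomial arises at most $N!$ times.

The coefficients are not all zero. Indeed, the restrictions of the $x_{s,\nu}$ to some finite set of coordinates are independent, so a finitely supported $\xi$ can be chosen to make $B(\xi)$ any prescribed matrix.

The map in the statement has matrix $M_nB_n$, where $B_n:=B((p_{ij}^{-n}))$. By unique factorization, distinct monomials in the $p_{ij}$ are distinct integers. Hence
$$\det B_n=\sum_{\kappa\ge2}c_\kappa\kappa^{-n},$$
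where the $c_\kappa$ are bounded, independent of $n$, and not all zero. If $c_{\kappa_0}$ is the first non-zero one, dominated convergence gives $\kappa_0^n\det B_n\to c_{\kappa_0}$. The entries of $B_n$ are bounded uniformly in $n$, so Cramer's rule yields $\|B_n^{-1}\|=O(\kappa_0^n)$. Take $\gamma=2\kappa_0$. □

### 3.3. The codimension and the intersection property

**Theorem 3.3.** *The subspace $L$ has infinite codimension in $\ell_\infty$.*

**Proof.** Let $z_1,\dots,z_m\in\ell_\infty$, and let $\mathbb P$ be the product Lebesgue measure on $[0,1]^{\mathbb N}\subset\ell_\infty$. The space $L+\operatorname{span}\{z_1,\dots,z_m\}$ is the union of the sets
$$\Omega_k:=L_k+\sum_{j\le m}[-k,k]z_j.$$
It suffices to show that each $\Omega_k\cap[0,1]^{\mathbb N}$ lies in a $\mathbb P$-null set.

Fix $k$, put $r:=k+m+1$, and consider the compact set
$$\Theta_n:=\Sigma_{r,n}^{(k)}+\sum_{j\le m}[-k,k]\,Q_{r,n}z_j\subset\mathbb R^r.$$
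The $k$ integer vectors occurring in $\Sigma_{r,n}^{(k)}$ can be chosen in at most $(3M_n^2)^{rk}$ ways. For each choice, they lie in a common hyperplane with the $m$ vectors $Q_{r,n}z_j$. Thus $\Theta_n$ is within distance $O(M_n^{-n/2})$ of a union of at most $(3M_n^2)^{rk}$ hyperplanes. It also lies in a ball of radius $O(M_n^2)$. Consequently,
$$\operatorname{vol}\Theta_n=O\big(M_n^{\,2rk+2(r-1)-n/2}\big)\longrightarrow0.$$

Apply Lemma 3.2 with $q=1$ to the first $r$ unit vectors. For large $n$, if the remaining coordinates of $x$ are fixed, the affine map $(x(1),\dots,x(r))\mapsto Q_{r,n}x$ has an inverse that does not increase volume. Fubini's theorem gives
$$\mathbb P\{x\mid Q_{r,n}x\in\Theta_n\}\le\operatorname{vol}\Theta_n\longrightarrow0.$$
So the event "$Q_{r,n}x\in\Theta_n$ for all large $n$" has probability zero. This event contains $\Omega_k\cap[0,1]^{\mathbb N}$. □

We call a family of linear maps **independent on** $D$ if no non-trivial finite linear combination of them maps $D$ onto a finite-dimensional set.

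**Theorem 3.4 (Intersection property).** *Let $D$ be a non-empty closed convex subset of a Fréchet space $F$. Let $(T_s)_{s\in I}$ be an at most countable family of continuous linear maps $F\to\ell_\infty$ that is independent on $D$. Then, for every family $(z_s)_{s\in I}$ in $\ell_\infty$, there exists $d\in D$ such that*
$$T_sd-z_s\in L\quad\text{for all }s\in I.$$

**Proof.** We may assume that $I$ is a non-empty initial segment of $\mathbb N$ and, after a translation, that $0\in D$. Put $I_m:=I\cap[1,m]$. Let $(U_m)$ be a decreasing base of absolutely convex neighbourhoods of $0$ in $F$.

*Step 1: the available corrections.* Fix $m$, and let $N:=m\cdot\operatorname{card}I_m$. Lemma 3.1 provides $y_1,\dots,y_N\in\operatorname{span}D$ such that the vectors $T_sy_\nu$ ($s\in I_m$, $\nu\le N$) are independent. The $y_\nu$ lie in the span of a polytope $P$ with $0\in P\subset D$. After shrinking $P$, we may assume that $P\subset2^{-m}(D\cap U_m)$. Take $b_m$ in the relative interior of $P$. For some $\eta_m>0$, the set $W_m:=\{\sum_\nu t_\nu y_\nu\mid|t|\le\eta_m\}$ satisfies
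$$b_m+W_m\subset2^{-m}(D\cap U_m).\tag{3}$$
In particular, $b_m\in2^{-m}U_m$ and $W_m\subset U_m$.

By Lemma 3.2 with $r=m$, there is $n_m$ with the following property. For every $n\ge n_m$ and all $\zeta_s\in[-1,1]^m$ ($s\in I_m$), some $w$ satisfies
$$w\in2^{-n}W_m,\qquad Q_{m,n}T_sw=\zeta_s,\qquad\|T_sw\|\le2^{n^2}/M_n\qquad(s\in I_m).\tag{4}$$
Indeed, the coefficients $t_\nu$ of the solution are at most $\gamma^n/M_n$ in modulus, with $\gamma$ independent of $n$. We arrange that $2\le n_1<n_2<\cdots$.

*Step 2: construction of $d$.* Put $b:=\sum_mb_m$. We define $w_n$ for $n\ge n_1$ recursively. If $n_m\le n<n_{m+1}$, choose $w_n$ as in (4), with the $\zeta_s$ selected so that
$$Q_{m,n}\Big(T_s\Big(b+\sum_{l=n_1}^nw_l\Big)-z_s\Big)\in\mathbb Z^m\qquad(s\in I_m).\tag{5}$$
Since $w_n\in2^{-n}U_m$ whenever $n\ge n_m$, the series $\sum_nw_n$ converges in $F$. Set
$$d:=b+\sum_{n\ge n_1}w_n=\sum_{m\ge1}\Big(b_m+\sum_{n_m\le n<n_{m+1}}w_n\Big).$$
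By (3) and (4), the $m$-th term on the right belongs to $2^{-m}D$. As $D$ is closed, convex and contains $0$, we get $d\in D$.

*Step 3: verification.* Fix $s\in I$ and $r\ge1$, and put $x:=T_sd-z_s$. Let $n\ge n_{\max(r,s)}$. For $m\ge r$, the map $Q_{r,n}$ consists of the first $r$ components of $Q_{m,n}$. Hence (4) and (5) give $Q_{r,n}x=u+e$ with $u\in\mathbb Z^r$ and, for large $n$,
$$|e|\le M_n\sum_{l>n}\frac{2^{l^2}}{M_l}\le2^{1+(n+1)^2}M_n^{-n}\le M_n^{-n/2}.$$
Here we used $M_{n+1}=M_n^{n+1}$. Moreover, $|u|\le M_n\|x\|+1\le M_n^2$ for large $n$. Thus $Q_{r,n}x\in\Sigma_{r,n}$ for all large $n$. Since $r$ was arbitrary, $x\in L_1$. □

**Corollary 3.5.** *Let $E$ be a Banach space and $T:E\to\ell_\infty$ a bounded operator of infinite rank. Then $X:=T^{-1}(L)$ is a dense Borel subspace of infinite codimension in $E$. If $T$ is injective, every translate of $X$ meets every infinite-dimensional closed convex subset of $E$.*

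**Proof.** Apply Theorem 3.4 to the single map $T$. Taking for $D$ a closed ball shows that $X$ is dense. Taking $D=E$ shows that $T$ induces a linear bijection of $E/X$ onto $\ell_\infty/L$, which is infinite-dimensional by Theorem 3.3. Finally, an injective $T$ is independent on every infinite-dimensional set $D$. The choice $z=Ty$ then gives a point of $D\cap(y+X)$. □

Such an operator exists on every infinite-dimensional Banach space: its coordinates can be any independent sequence of norm-one functionals. If the space is separable, $T$ can be taken injective.

## 4. A stable class of spaces

### 4.1. Definition and permanence properties

Let $\mathfrak F_L$ be the class of locally convex spaces isomorphic to a space of the form
$$X=\{y\in F\mid Ty\in L\ \text{ for all }T\in\mathcal T\}.\tag{6}$$
Here $F$ is a Fréchet space, $\mathcal T$ is a vector space of continuous linear maps $F\to\ell_\infty$ of at most countable dimension, and $X$ carries the topology induced by $F$.

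Fix a representation (6), and let a bar denote closure in $F$. Put $V:=\ell_\infty/L$, regarded as a vector space without topology, and let $\operatorname{Hom}(\mathcal T,V)$ be the space of all linear maps $\mathcal T\to V$. The linear map
$$\pi:F\to\operatorname{Hom}(\mathcal T,V),\qquad\pi(y)(T):=Ty+L,$$
has kernel $X$. For a set $D\subset F$ and a subspace $\mathcal R\subset\mathcal T$, define the subspaces
$$\mathcal R(D):=\{T\in\mathcal T\mid T(D)\text{ is finite-dimensional}\},\qquad\mathcal R^\perp:=\{v\in\operatorname{Hom}(\mathcal T,V)\mid v|_{\mathcal R}=0\}.$$

**Lemma 4.1.** *Let $D\subset F$ be non-empty, closed and convex. If $\pi(D)\subset\mathcal R(D)^\perp$, then $\pi(D)=\mathcal R(D)^\perp$. This is the case whenever $D\cap X$ is dense in $D$.*

**Proof.** Let $(T_s)$ be a basis of an algebraic complement of $\mathcal R(D)$ in $\mathcal T$. This family is at most countable and independent on $D$. Given $v\in\mathcal R(D)^\perp$, Theorem 3.4 provides $d\in D$ with $\pi(d)(T_s)=v(T_s)$ for all $s$. Both $\pi(d)$ and $v$ vanish on $\mathcal R(D)$, so $\pi(d)=v$.

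Now let $D\cap X$ be dense in $D$, and let $T\in\mathcal R(D)$. The span of $T(D\cap X)$ is a finite-dimensional subspace of $L$. Being closed in $\ell_\infty$, it contains $T(D)$. Hence $\pi(D)\subset\mathcal R(D)^\perp$. □

**Theorem 4.2.** *The class $\mathfrak F_L$ is stable and contains the Fréchet spaces. Each member is metrizable and is a Borel subset of its completion. Every infinite-dimensional Banach space is the completion of an incomplete member.*

**Proof.** The Fréchet spaces correspond to $\mathcal T=\{0\}$. The space (6) is the intersection of the sets $T^{-1}(L)$ over a basis of $\mathcal T$, so it is Borel in $\overline X$. The last assertion follows from Corollary 3.5.

For a countable product, take the product of the spaces $F$, and compose the given operators with the coordinate projections. If $Y$ is a closed subspace of $X$ and $H:=\overline Y$, then $Y=H\cap X$, and it suffices to restrict the operators to $H$.

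It remains to treat $X/Y$. Let $\rho:F\to F/H$ be the quotient map. Suppose that $U\subset F$ is open, $x\in X$ and $\rho(x)\in\rho(U)$. Then $x+H$ meets $U$, and by density so does $x+Y$. Thus $\rho|_X$ is open onto its image, and $X/Y$ is isomorphic to $\rho(X)$. By Lemma 4.1,
$$\rho(y)\in\rho(X)\iff\pi(y)\in\pi(H)=\mathcal R(H)^\perp\iff Ty\in L\ \text{ for all }T\in\mathcal R(H).$$
Let $T$ run through a basis of $\mathcal R(H)$. Then $T(H)$ is a finite-dimensional subspace of $L$. If $P_T$ is a continuous projection of $\ell_\infty$ onto it, we can write $T-P_TT=T'\rho$ with $T':F/H\to\ell_\infty$ continuous and linear. Since $T'\rho(y)\in L$ if and only if $Ty\in L$, the maps $T'$ represent $\rho(X)$ in the form (6). □

### 4.2. Open mapping theorems

**Theorem 4.3.** *Let $X\in\mathfrak F_L$, and let $C_1,C_2$ be closed convex subsets of $X$ containing $0$. If $Y:=\operatorname{cone}(C_1-C_2)$ is a closed subspace of $X$, then $C_1-C_2$ is a neighbourhood of $0$ in $Y$.*

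**Proof.** Represent $X$ as in (6), and put
$$H:=\overline Y,\qquad D_i:=\overline{C_i}\subset H,\qquad D:=D_1\cap D_2,\qquad\mathcal R_i:=\mathcal R(D_i).$$
Then $H\cap X=Y$ and $D_i\cap X=C_i$. Lemma 4.1 gives
$$\pi(D_i)=\mathcal R_i^\perp,\qquad\pi(H)=\mathcal R(H)^\perp.\tag{7}$$

*Step 1: $D_1-D_2$ is a neighbourhood of $0$ in $H$.* Since $H$ is the closed span of $D_1\cup D_2$, we have $\mathcal R(H)=\mathcal R_1\cap\mathcal R_2$. Moreover,
$$(\mathcal R_1\cap\mathcal R_2)^\perp=\mathcal R_1^\perp+\mathcal R_2^\perp.$$
Indeed, if $v$ vanishes on $\mathcal R_1\cap\mathcal R_2$, there is a linear map $v_1$ equal to $0$ on $\mathcal R_1$ and to $v$ on $\mathcal R_2$, and $v=v_1+(v-v_1)$.

By (7), therefore, $\pi(H)=\pi(D_1-D_2)$. So every point of $H$ is the sum of a point of $D_1-D_2$ and a point of $H\cap X=Y$. Hence $H=\operatorname{cone}(D_1-D_2)$, and Lemma 2.1 applies.

*Step 2: $\pi(D)=\mathcal N$, where $\mathcal N:=\mathcal R_1^\perp\cap\mathcal R_2^\perp=(\mathcal R_1+\mathcal R_2)^\perp$.* The inclusion $\pi(D)\subset\mathcal N$ follows from (7).

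Let $v\in\mathcal N$, and choose $d_i\in D_i$ with $\pi(d_i)=v$. Then $d_2-d_1\in H\cap X=Y$, so $d_2-d_1=t(c_1-c_2)$ with $t\ge0$ and $c_i\in C_i$. The point $d_1+tc_1=d_2+tc_2$ belongs to $(1+t)D$, and its image under $\pi$ is $v$. Thus
$$\mathcal N\subset\pi(\operatorname{cone}D).\tag{8}$$

If $T\in\mathcal T\setminus(\mathcal R_1+\mathcal R_2)$, then $v(T)$ takes every value in $V$ as $v$ runs through $\mathcal N$. Since $V$ is infinite-dimensional by Theorem 3.3, (8) shows that $T\notin\mathcal R(D)$. The inclusion $\mathcal R_1+\mathcal R_2\subset\mathcal R(D)$ is obvious, so $\mathcal R(D)=\mathcal R_1+\mathcal R_2$. We now have $\pi(D)\subset\mathcal N=\mathcal R(D)^\perp$, and Lemma 4.1 gives equality.

*Step 3: conclusion.* Let $y=d_1-d_2\in Y$ with $d_i\in D_i$. Then $\pi(d_1)=\pi(d_2)\in\mathcal N$. By Step 2, there is $d\in D$ with $\pi(d)=-\pi(d_1)$. Hence $\frac12(d_i+d)\in D_i\cap X=C_i$ for $i=1,2$, and $\frac12y\in C_1-C_2$. We have proved that
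$$\tfrac12\big((D_1-D_2)\cap Y\big)\subset C_1-C_2,$$
and Step 1 finishes the proof. □

For $R\subset X\times Z$ and $U\subset X$, write $R(U):=\{z\mid(x,z)\in R\text{ for some }x\in U\}$.

**Corollary 4.4 (Robinson-Ursescu theorem).** *Let $X,Z\in\mathfrak F_L$, and let $R\subset X\times Z$ be a closed convex set containing $(x_0,0)$. If $Z_0:=\operatorname{cone}R(X)$ is a closed subspace of $Z$, then $R(U)$ is a neighbourhood of $0$ in $Z_0$ for every neighbourhood $U$ of $x_0$.*

*In particular, a linear map with closed graph between members of $\mathfrak F_L$ is continuous, and it is open if it is surjective. Moreover, all members of $\mathfrak F_L$ are barrelled.*

**Proof.** We may assume that $x_0=0$ and that $U$ is closed and convex. In $X\times Z\in\mathfrak F_L$, take $C_1:=R\cap(U\times Z)$ and $C_2:=X\times\{0\}$. Then $C_1-C_2=X\times R(U)$. Every point of $R$ has a positive multiple in $C_1$, so $\operatorname{cone}(C_1-C_2)=X\times Z_0$, and Theorem 4.3 applies.

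For the assertions on linear maps, take for $R$ the inverse of the graph, or the graph itself. For the last assertion, apply Theorem 4.3 to a barrel and $\{0\}$. □

## 5. Farkas lemmas and duality for DC programs

### 5.1. Sufficient conditions for (CC1), (FM) and (CC)

With Corollary 4.4 at hand, the usual perturbation argument (see [14, Section 2.7]) goes through.

**Proposition 5.1.** *Let $X,Z\in\mathfrak F_L$ and $\Phi\in\Gamma(X\times Z)$. Suppose that the cone $Z_0$ generated by the projection of $\operatorname{dom}\Phi$ on $Z$ is a closed subspace. Then*
$$(\Phi(\cdot,0))^*(x^*)=\min_{z^*\in Z^*}\Phi^*(x^*,z^*)\qquad\text{for all }x^*\in X^*.$$

**Proof.** The left-hand side never exceeds $\Phi^*(x^*,z^*)$. Subtracting $x^*$ from $\Phi$, we may assume that $x^*=0$. Put $p(z):=\inf_x\Phi(x,z)$. If $p(0)=-\infty$, both sides equal $+\infty$, so suppose that $p(0)>-\infty$.

The projection of $\operatorname{dom}\Phi$ contains $0$. Choose $x_0$ and a real $\beta>\Phi(x_0,0)$, and let $R:=\{\Phi\le\beta\}$. For $(x,z)\in\operatorname{dom}\Phi$, the point $(x_0+t(x-x_0),tz)$ lies in $R$ for small $t>0$. Hence $\operatorname{cone}R(X)=Z_0$.

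By Corollary 4.4, the convex function $p|_{Z_0}$ is bounded above near $0$, so it has a continuous subgradient at $0$. Extend this subgradient to $z^*\in Z^*$. Since $p=+\infty$ outside $Z_0$, we obtain $\Phi^*(0,z^*)=p^*(z^*)=-p(0)$. □

**Corollary 5.2 (Attouch-Brezis theorem).** *Let $X\in\mathfrak F_L$ and $f_1,f_2\in\Gamma(X)$. If $\operatorname{cone}(\operatorname{dom}f_1-\operatorname{dom}f_2)$ is a closed subspace, then*
$$\operatorname{epi}(f_1+f_2)^*=\operatorname{epi}f_1^*+\operatorname{epi}f_2^*.$$

**Proof.** Apply Proposition 5.1 with $Z=X$ and $\Phi(x,z)=f_1(x+z)+f_2(x)$. Its conjugate is $\Phi^*(x^*,z^*)=f_1^*(z^*)+f_2^*(x^*-z^*)$. □

**Theorem 5.3.** *Let the data be as in Section 2, with $X\in\mathfrak F_L$.*

(i) *If $\operatorname{cone}(\operatorname{dom}f-A)$ is a closed subspace, then* (CC1) *holds.*

(ii) *If $Z\in\mathfrak F_L$ and $\operatorname{cone}(h(C)+S)$ is a closed subspace, then* (FM) *holds.*

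(iii) *If $Z\in\mathfrak F_L$, and both $\operatorname{cone}(\operatorname{dom}f-C)$ and $\operatorname{cone}(h(C\cap\operatorname{dom}f)+S)$ are closed subspaces, then* (CC) *holds.*

**Proof.** Assertion (i) is Corollary 5.2 for $f$ and $\delta_A$. Assertion (ii) is the case $f=0$ of (iii).

To prove (iii), put $\Phi(x,z):=f(x)$ if $x\in C$ and $z\in h(x)+S$, and $\Phi(x,z):=+\infty$ otherwise. The relation $z\in h(x)+S$ means that $\lambda h(x)\le\lambda(z)$ for all $\lambda\in S^+$, so $\Phi\in\Gamma(X\times Z)$. The projection of $\operatorname{dom}\Phi$ on $Z$ is $h(C\cap\operatorname{dom}f)+S$. The value $\Phi^*(x^*,-\lambda)$ equals $(f+\delta_C+\lambda h)^*(x^*)$ for $\lambda\in S^+$, and $+\infty$ for other $\lambda$. Proposition 5.1 gives
$$\operatorname{epi}(f+\delta_A)^*=\bigcup_{\lambda\in S^+}\operatorname{epi}(f+\delta_C+\lambda h)^*.$$
Apply Corollary 5.2 first to $f+\delta_C$ and the finite function $\lambda h$, and then to $f$ and $\delta_C$. The right-hand side becomes $\operatorname{epi}f^*+K$, which proves (1). □

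**Example 5.4.** Let $X=Z=\ell_2\cap L$ with the norm of $\ell_2$. By Corollary 3.5, this is an incomplete inner product space. Let $C=S$ be the cone of its non-negative sequences, and let $h(x)=b-x$ with $b\in X$. The cone $S$ has empty interior, so there is no Slater point.

For $x\in X$, the set $\{y\in\ell_2\mid y\ge0,\ y\ge x\}$ meets $X$ by Corollary 3.5. Hence $S-S=X$, and so $h(C)+S=X$. Thus Theorem 5.3(ii) applies.

### 5.2. Farkas lemma and Toland-Fenchel-Lagrange duality

The deduction of the next statement from (CC) is due to [5]. What is new is its validity under the two criteria in the spaces of $\mathfrak F_L$.

**Corollary 5.5.** *Let $X,Z\in\mathfrak F_L$. Assume the hypotheses of both* (i) *and* (ii) *in Theorem 5.3, or those of* (iii). *For every $\alpha\in\mathbb R$, the following are equivalent:*

(a) *$f(x)-g(x)\ge\alpha$ for all $x\in A$;*

(b) *for each $x^*\in\operatorname{dom}g^*$, some $\lambda\in S^+$ satisfies $f+\lambda h\ge x^*-g^*(x^*)+\alpha$ on $C$;*

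(c) *for each $x^*\in\operatorname{dom}g^*$, some $\lambda\in S^+$ and $u,v\in X^*$ satisfy*
$$g^*(x^*)-f^*(u)-(\lambda h)^*(v)-\delta_C^*(x^*-u-v)\ge\alpha.$$

*Furthermore,*
$$\inf_A(f-g)=\inf_{x^*\in\operatorname{dom}g^*}\ \max_{\lambda\in S^+,\ u,v\in X^*}\big\{g^*(x^*)-f^*(u)-(\lambda h)^*(v)-\delta_C^*(x^*-u-v)\big\}.$$

**Proof.** By Theorem 5.3, identity (1) holds. It says that
$$(f+\delta_A)^*(x^*)=\min_{\lambda\in S^+,\ u,v\in X^*}\big\{f^*(u)+(\lambda h)^*(v)+\delta_C^*(x^*-u-v)\big\}.\tag{9}$$
Statement (a) means that $f+\delta_A\ge g+\alpha$. It implies $(f+\delta_A)^*\le g^*-\alpha$, and hence (c) by (9). The Fenchel-Young inequality gives (c) ⟹ (b). Since $\lambda h\le0$ on $A$ and $g=g^{**}$, (b) implies (a). The duality formula follows from the equivalence of (a) and (c) for every real $\alpha$, and the maximum is attained by (9). □

## 6. Limits of the extension

The incomplete spaces of Corollary 3.5 are of type $F_{\sigma\delta\sigma}$. The next result shows that some such complexity is unavoidable.

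**Proposition 6.1.** *Let $X$ be a normed space contained in a proper $F_\sigma$ linear subspace of its completion. Then there is $f\in\Gamma(X\times\ell_2)$ whose domain is a closed subspace and for which* (CC1) *fails with $A=\{0\}$.*

**Proof.** Let $E$ be the completion, and let $X\subset X_1\ne E$, where the subspace $X_1$ is an increasing union of non-empty closed sets $F_n$. Fix $e\in E\setminus X_1$ and put $\eta_0:=1$. We choose recursively $x_n\in X$ and $0<\eta_n\le\eta_{n-1}/2$ such that $\|x_n\|<\eta_{n-1}/2$ and $\operatorname{dist}(P_n,F_n)>\eta_n$, where
$$P_n:=\Big\{\sum_{j\le n}a_jx_j\ \Big|\ |a_j|\le1\text{ for }j\le n,\ |a_n|\ge2^{-n}\Big\}.$$
To do so, first use a small non-zero multiple of $e$ in place of $x_n$. The resulting compact set misses $X_1$, so it has positive distance from $F_n$. This remains true for a nearby $x_n\in X$.

Define the bounded operator $B:\ell_2\to E$ by $Ba:=\sum_ja_jx_j$. Note that $\sum_{j>n}\|x_j\|\le\eta_n$. Hence $Ba\notin F_n$ whenever $\|a\|_2\le1$ and $|a_n|\ge2^{-n}$. Consequently, $Ba\in X$ implies $a_n=O(2^{-n})$.

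The set $Y:=\{(Ba,a)\mid a\in\ell_2,\ Ba\in X\}$ is a closed subspace of $X\times\ell_2$. Put
$$f(x,a):=\delta_Y(x,a)+\sup_n\Big(a_1+\dots+a_n-\frac1n\Big).$$
Then $f$ is l.s.c. and convex, $\operatorname{dom}f=Y$, and $f(0)=0$. For $y=(Ba,a)\in Y$, we have
$$\lim_{t\downarrow0}\frac{f(ty)}t=\sum_ja_j.$$
A subgradient of $f$ at $0$ would have to coincide on $Y$ with this linear functional. But the functional is discontinuous, since $Y$ contains $(Ba,a)$ for every finitely supported $a$. Thus $\inf f^*=0$ is not attained, and
$$\operatorname{epi}f^*+\operatorname{epi}\delta_{\{0\}}^*=(X\times\ell_2)^*\times(0,+\infty)$$
is not closed. □

Consequently, if a stable class contains the Fréchet spaces and Theorem 5.3(i) holds in it, then every normed member that is $F_\sigma$ in its completion is complete. We have not determined the least possible Borel class of an incomplete member.

**Proposition 6.2.** *Among the stable classes of metrizable locally convex spaces that contain the Fréchet spaces and in which every continuous linear surjection is open, there is no largest one.*

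**Proof.** Take $z\in\ell_\infty\setminus L$ and put $L':=L+\mathbb Rz$. Theorems 3.3 and 3.4 remain true for $L'$, and they are the only properties of $L$ used to prove stability and Corollary 4.4. So both $\mathfrak F_L$ and $\mathfrak F_{L'}$ are classes of the kind considered.

We have $L\in\mathfrak F_L$ and $L'/\mathbb Rz\in\mathfrak F_{L'}$. The canonical map $L\to L'/\mathbb Rz$ is a continuous linear bijection. Since $L$ is dense in $\ell_\infty$, there are $x_n\in L$ with $x_n\to z$. Their images tend to $0$ while the $x_n$ do not, so the map is not open. Hence no class of this kind contains both $\mathfrak F_L$ and $\mathfrak F_{L'}$. □
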